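\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Cat}{\operatorname{Cat}}

\title{\LARGE\bf
Separating Generic Local From Generic Global Identifiability Takes
Six Nodes and Nine Edges When All Edges Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest size of a linear network that is generically
locally but not generically globally identifiable. The topology is
fixed and has no self-loops, selected nodes are excited and measured,
and every edge carries an independent unknown scalar. In this setting,
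local identifiability implies global identifiability generically
whenever there are at most five nodes or at most eight edges.
A network with six nodes and nine edges attains both limits.
Almost every parameter vector of this network has exactly one
alternative, and the two have the same eigenvalues. The ambiguity
therefore holds almost everywhere under every spectral-radius bound,
for complex, real, and positive coefficients. It also holds on an open
set of stable, strictly proper transfer functions of unrestricted
order. Among acyclic networks, the smallest counterexample has exactly
eight nodes. The lower bounds rest on an incidence problem for planes.
For a generically locally identifiable network with two unmeasured
nodes, it bounds the generic number of solutions by a Catalan number,
and this bound is attained.
\end{abstract}

\begin{keywords}
Identification, network analysis and control, linear systems.
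\end{keywords}

\section{Introduction}\label{sec:intro}

In a linear network, each node signal is a weighted sum of the signals
at its parents and possibly an external input. When only some nodes are
excited and only some are measured, the weights must be inferred from
a part of the network's response. A rank test decides whether they are
generically unique among nearby weights \cite{LH20}. The test does not
count the solutions that lie farther away.

Legat and Hendrickx asked whether such solutions can occur
\cite{LH20}. They cannot under full excitation or full measurement
\cite{LH24}, or in separable networks \cite{LH23}, and computer
searches among networks with up to five unknown edges found none
\cite[Sec.~12.2]{L25}. Hansson \cite{Ha} gave a counterexample with six
nodes and nine edges. He enlarged it to twelve nodes and forty-two edges
so that both solutions satisfy any given spectral-radius bound on an
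open set of parameters. Another version of that work \cite{Hb} reaches
the same open-set conclusion with six nodes and nine edges. It also
gives a Zariski dense family of stable, strictly proper examples.

Three questions remain after \cite{Ha,Hb}. Both versions leave the
minimal size open. Neither obtains ambiguity at almost every admissible
parameter under a spectral-radius bound; in fact, each exhibits an open
set on which the bound restores uniqueness. Finally, all of their
examples contain directed cycles.

This letter settles the three questions for networks in which every
edge coefficient is unknown. Theorem~\ref{thm:main} shows that a
counterexample needs at least six nodes and at least nine edges.
It also gives a network of exactly this size whose two solutions have
the same spectrum, so that no spectral-radius bound separates them.
Theorem~\ref{thm:acyclic} shows that an acyclic counterexample needs
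eight nodes and that eight suffice. Theorem~\ref{thm:catalan} gives the
largest finite generic number of solutions when two nodes are
unmeasured. All proofs are by hand. The lower bounds do not cover
networks with known nonzero edges.

Several ideas come from earlier work. Our six-node graph is the base
graph of \cite{Ha} with one cycle reversed. The map exchanging its
solutions is the birational \(R\)-matrix \cite{Y01},
\cite[Sec.~6]{LP12}, which is known to preserve boundary measurements
of networks on a cylinder \cite{LP13}. Counting solutions on a
Grassmannian is classical in pole placement \cite{BB81}, and our graph
reductions resemble the local moves of Postnikov \cite{Po06}.

Section~\ref{sec:setting} defines the degree of a network.
Section~\ref{sec:base} analyzes the six-node example, and
Section~\ref{sec:lower} develops the tools for the lower bounds.
Section~\ref{sec:main} proves the three theorems.
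Section~\ref{sec:conclusion} treats transfer functions.

\section{Network Description and Identifiability}\label{sec:setting}

We use the scalar formulation of \cite{LH20,Ha}. A \emph{structure}
is a directed graph with \(n\) nodes and \(m\) edges, together with
sets of excited and measured nodes. There are no self-loops or repeated
edges, but opposite edges are allowed. If \(j\to i\) is an edge, then
\(j\) is a parent of \(i\) and \(i\) is a child of \(j\). A source has
no parent, and a sink has no child.

The edge \(j\to i\) has an independent unknown coefficient \(G_{ij}\).
These coefficients form \(\theta\in\mathbb C^m\), and all other entries
of \(G=G(\theta)\) vanish. Let \(B\) consist of the \(n_B\) columns of
the identity indexed by the excited nodes, and \(C\) of the rows indexed
by the measured nodes. The equations and the transfer matrix are
\begin{equation}\label{eq:network}
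 w=Gw+Br,\quad y=Cw,\quad \Phi(\theta)=C(I-G)^{-1}B.
\end{equation}
With \(\rho\) denoting spectral radius and \(0<\varepsilon\le1\), put
\[
 \Omega=\{\theta:\det(I-G)\ne0\},\quad
 \Omega_\varepsilon=\{\theta:\rho(G)<\varepsilon\}.
\]
We write \(\|G\|\) for the largest absolute row sum. The \emph{fiber}
of \(\theta\) is the set of vectors in \(\Omega\) with the same
transfer matrix. Its other members are the \emph{alternatives} to
\(\theta\).

A \emph{domain} \(\mathcal D\) is a nonempty open subset of \(\Omega\)
or of \(\Omega\cap\mathbb R^m\). The structure is generically locally
identifiable in \(\mathcal D\) if almost every \(\theta\in\mathcal D\)
has a neighborhood containing no alternative in \(\mathcal D\).
It is generically globally identifiable in \(\mathcal D\) if almost
every \(\theta\in\mathcal D\) has no alternative in \(\mathcal D\).

Let \(\mathbb C(\Phi)\) be the subfield of \(\mathbb C(\theta)\)
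generated by the entries of \(\Phi\). The \emph{degree} of the
structure is
\begin{equation}\label{eq:degree}
 \kappa=[\mathbb C(\theta):\mathbb C(\Phi)].
\end{equation}
It is finite exactly when the Jacobian of \(\Phi\) has generic rank
\(m\). By the constant rank theorem, this is equivalent to generic
local identifiability in any one domain; compare \cite{LH20}.
If \(\kappa<\infty\), then outside a proper algebraic subset of
\(\mathbb C^m\), every fiber has exactly \(\kappa\) points
\cite[Prop.~7.16]{Har92}. By counting dimensions, a generic fiber also
avoids any given proper algebraic subset.

Proper algebraic subsets have measure zero in both \(\mathbb C^m\)
and \(\mathbb R^m\). Hence \(\kappa=1\) gives generic global
identifiability in every domain. We call a structure \emph{ambiguous}
if \(2\le\kappa<\infty\). Every counterexample, in any domain, is
ambiguous.

Two sets of nodes control the degree:
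\begin{align*}
 P&=\{\text{unmeasured nodes that have a parent}\},\\
 Q&=\{\text{unexcited nodes that have a child}\}.
\end{align*}
\emph{Reversal} reverses all edges and exchanges the excited and
measured sets. It transposes \(\Phi\), preserves \(\kappa\), and
exchanges \(P\) and \(Q\). Deleting an isolated node or removing the
excitation of a sink also preserves \(\kappa\), since only constant
entries of \(\Phi\) are lost. We discard isolated nodes throughout.

\begin{lemma}\label{lem:basic}
If \(\kappa<\infty\), every edge lies on a walk from an excited node to
a measured node, and every node is excited or measured. In particular,
sources are excited, sinks are measured, each node of \(P\) is excited
and has a child, and each node of \(Q\) is measured and has a parent.
The sets \(P\) and \(Q\) are disjoint.
\end{lemma}

\begin{proof}
The Taylor series of \(\Phi\) at zero is a sum over such walks, so
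\(\Phi\) does not depend on an edge that lies on none of them.
If a node is neither excited nor measured, rescaling its signal changes
the incident coefficients continuously and preserves \(\Phi\).
The remaining statements follow from these two.
\end{proof}

\section{A Six-Node Ambiguity With a Common Spectrum}\label{sec:base}

Take nine parameters \(a_i,d_i,x_i\), with indices modulo three. Set
\(X=\diag(x_1,x_2,x_3)\) and
\begin{equation}\label{eq:base}
\begin{split}
 A&=\begin{pmatrix}0&0&a_3\\a_1&0&0\\0&a_2&0\end{pmatrix},\quad
 D=\begin{pmatrix}0&0&d_3\\d_1&0&0\\0&d_2&0\end{pmatrix},\\
 G&=\begin{pmatrix}A&0\\X&D\end{pmatrix}.
\end{split}
\end{equation}
Nodes \(1,2,3\) are excited and nodes \(4,5,6\) are measured; see
Fig.~\ref{fig:base}. With \(\alpha=a_1a_2a_3\) and
\(\delta=d_1d_2d_3\), we have
\begin{align}
 \Phi&=(I-D)^{-1}X(I-A)^{-1},\label{eq:F}\\
 \det(\zeta I-G)&=(\zeta^3-\alpha)(\zeta^3-\delta).\label{eq:char}
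\end{align}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,
 v/.style={circle,draw,minimum size=5mm,inner sep=1pt}]
\node[v] (n1) at (90:2.7) {1};
\node[v] (n2) at (210:2.7) {2};
\node[v] (n3) at (330:2.7) {3};
\node[v] (n4) at (90:1) {4};
\node[v] (n5) at (210:1) {5};
\node[v] (n6) at (330:1) {6};
\draw[->] (n1) -- node[left] {\(a_1\)} (n2);
\draw[->] (n2) -- node[below] {\(a_2\)} (n3);
\draw[->] (n3) -- node[right] {\(a_3\)} (n1);
\draw[->] (n4) -- node[left] {\(d_1\)} (n5);
\draw[->] (n5) -- node[below] {\(d_2\)} (n6);
\draw[->] (n6) -- node[right] {\(d_3\)} (n4);
\draw[->] (n1) -- node[right,pos=0.75,inner sep=1pt] {\(x_1\)} (n4);
\draw[->] (n2) -- node[above,pos=0.6] {\(x_2\)} (n5);
\draw[->] (n3) -- node[above,pos=0.6] {\(x_3\)} (n6);
\end{tikzpicture}
\caption{The outer cycle is excited and the inner cycle is measured.
The two cycles run in the same direction.}
\label{fig:base}
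\end{figure}

For nonzero \(x_i\), introduce
\begin{equation}\label{eq:aux}
\begin{split}
 c_i&=d_ix_i/x_{i+1},\\
 h_i&=a_{i+1}a_{i+2}+a_{i+1}c_{i+2}+c_{i+1}c_{i+2}.
\end{split}
\end{equation}
Then \((a,c,x)\) may replace \((a,d,x)\) as coordinates, and
\(c_1c_2c_3=\delta\). Let \(\mathcal D_b\) be the set where
\(x_1x_2x_3\ne0\) and
\begin{equation}\label{eq:Db}
 \alpha\delta(1-\alpha)(1-\delta)(\alpha-\delta)h_1h_2h_3\ne0.
\end{equation}
It contains the point \(a_i=1/2\), \(d_i=1/4\), \(x_i=1\), so its
complement is a proper algebraic subset. Define \(T\) by
\begin{equation}\label{eq:T}
 a_i'=c_{i-1}\frac{h_{i-1}}{h_i},\qquad
 c_i'=a_{i+1}\frac{h_{i+1}}{h_i},\qquad x_i'=x_i.
\end{equation}

\begin{proposition}\label{prop:base}
For \(\theta\in\mathcal D_b\), the fiber consists of the two distinct
points \(\theta\) and \(T(\theta)\). Their network matrices have the same
characteristic polynomial. The map \(T\) is an involution of
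\(\mathcal D_b\) and preserves real and positive coefficients.
As a rational map, it satisfies \(T(t\theta)=tT(\theta)\).
\end{proposition}

\begin{proof}
By \eqref{eq:F}, \(\Phi\) is invertible, so every point of the fiber has
invertible \(X\). Multiplying out \((I-A)(I-X^{-1}DX)\) gives
\begin{equation}\label{eq:inverse}
 \Phi^{-1}X=
 \begin{pmatrix}
 1&a_3c_2&-a_3-c_3\\
 -a_1-c_1&1&a_1c_3\\
 a_2c_1&-a_2-c_2&1
 \end{pmatrix}.
\end{equation}
The diagonal of \(\Phi^{-1}\) determines \(X\). Thus knowing \(\Phi\)
is equivalent to knowing all \(x_i\), \(a_i+c_i\), and \(a_{i+1}c_i\).

A point of the fiber therefore has \(a_i'=a_i+\tau_i\) and
\(c_i'=c_i-\tau_i\), where
\begin{equation}\label{eq:tau}
 c_i\tau_{i+1}-a_{i+1}\tau_i=\tau_i\tau_{i+1}.
\end{equation}
Since \(c_i\ne0\), one zero among the \(\tau_i\) forces all three to
vanish. Otherwise, division by \(\tau_i\tau_{i+1}\) gives
\begin{equation}\label{eq:linear}
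 c_i\tau_i^{-1}-a_{i+1}\tau_{i+1}^{-1}=1.
\end{equation}
This is a linear system in the \(\tau_i^{-1}\), with determinant
\(\delta-\alpha\ne0\). Direct expansion shows that
\begin{equation}\label{eq:identity}
 c_ih_i-a_{i+1}h_{i+1}=\delta-\alpha.
\end{equation}
Its unique solution is therefore \(\tau_i^{-1}=h_i/(\delta-\alpha)\).
Substitution, with \eqref{eq:identity} at \(i-1\) and \(i\), yields
\eqref{eq:T}. Taking products in \eqref{eq:T} gives
\begin{equation}\label{eq:swap}
 \alpha'=\delta,\qquad \delta'=\alpha.
\end{equation}
By \eqref{eq:char}, the characteristic polynomial is unchanged and
\(T(\theta)\in\Omega\). This determines the fiber.

The same argument can start from \(T(\theta)\), whose fiber contains
\(\theta\). The system \eqref{eq:linear} at \(T(\theta)\) then has a
solution with nonzero entries, so every \(h_i'\) is nonzero. Hence
\(T(\theta)\in\mathcal D_b\) and \(T(T(\theta))=\theta\).
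Finally, \eqref{eq:aux} and \eqref{eq:T} contain no subtraction, and
\(c_i,h_i\) are homogeneous in \(\theta\) of degrees one and two.
\end{proof}

With oppositely directed cycles, the alternative instead has
\(\alpha'=1/\delta\) and \(\delta'=1/\alpha\) \cite{Ha}.
The exchange \eqref{eq:swap} makes additional nodes unnecessary.

\section{Necessary Conditions for Ambiguity}\label{sec:lower}

\subsection{Structures with few unmeasured nodes}

Assume \(\kappa<\infty\). Put \(M=I-G\) and \(R=M^{-1}B\), and let
\(R_i,B_i\) denote the rows of \(R,B\). For \(i\notin P\), the row
\(R_i\) is determined by \(\Phi\): either \(i\) is measured, or it is a
source and \(R_i=B_i\).

Fix a generic fiber. At each of its points, all edge coefficients are
nonzero and the rows \(R_p\), \(p\in P\), are linearly independent.
The latter condition is generic because it holds at \(G=0\), by
Lemma~\ref{lem:basic}. Let \(\theta\) be any point of this fiber.

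Let \(N_i\) be the set of parents of \(i\), with \(i\) itself added if
\(i\in P\). Split it as \(J_i=N_i\cap P\) and
\(\bar J_i=N_i\setminus P\). Put \(f_i=B_i\) for \(i\in P\) and
\(f_i=B_i-R_i\) otherwise. Row \(i\) of \(MR=B\) reads
\begin{equation}\label{eq:row}
 v_i+\sum_{j\in\bar J_i}M_{ij}R_j=f_i,\qquad
 v_i=\sum_{p\in J_i}M_{ip}R_p.
\end{equation}
Consequently \(v_i\) belongs to
\begin{equation}\label{eq:S}
 S_i=\Span\big(\{f_i\}\cup\{R_j:j\in\bar J_i\}\big).
\end{equation}
This subspace is the same at all points of the fiber.

\begin{lemma}\label{lem:rigid}
The following statements hold at \(\theta\).

(a) For each \(i\), the rows \(R_j\), \(j\in N_i\), are independent.
If \(J_i\ne\emptyset\), the vectors listed in \eqref{eq:S} form a basis
of \(S_i\), and \(S_i\) meets \(\Span\{R_p:p\in J_i\}\) in the
one-dimensional space \(\mathbb Cv_i\).

(b) Let vectors \(W_p\) and scalars \(\mu_{ip}\) be sufficiently close
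to \(R_p\) and \(M_{ip}\), respectively. If
\(\sum_{p\in J_i}\mu_{ip}W_p\in S_i\) whenever \(J_i\ne\emptyset\),
then \(W_p\in\mathbb CR_p\) for all \(p\in P\).

(c) The spaces \(\mathbb CR_p\), \(p\in P\), determine \(\theta\)
within its fiber.
\end{lemma}

\begin{proof}
We first make an observation. Let \(\widetilde M\) be close to \(M\)
and differ from it only at positions \((i,j)\) with \(j\in N_i\).
Suppose \(\widetilde M\widetilde R=B\), where \(\widetilde R_j=R_j\)
for \(j\notin P\). For each \(p\in P\), divide column \(p\) of
\(\widetilde M\) by \(\widetilde M_{pp}\), and multiply
\(\widetilde R_p\) by that number. The result is a network near
\(\theta\) with the same transfer matrix. The fiber is finite, so the
normalized matrices must be \(M\) and \(R\).

(a) Suppose \(\sum_{j\in N_i}k_jR_j=0\) with \(k\ne0\). Add a small
nonzero multiple of \(k\) to row \(i\) of \(M\), keeping \(R\) fixed.
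If the diagonal entry is unchanged, no normalization takes place and
the matrix differs from \(M\). If it changes, then \(i\in P\), and
normalization alters the nonzero coefficient from \(i\) to a child.
Both cases contradict the observation. The other assertions follow from
\eqref{eq:row}, since \(v_i\ne0\) when \(J_i\ne\emptyset\).

(b) For \(J_i\ne\emptyset\), expand in the basis of \(S_i\) to obtain
\[
 \sum_{p\in J_i}\mu_{ip}W_p+\sum_{j\in\bar J_i}\mu_{ij}R_j
 =\sigma_if_i,
\]
with \(\mu_{ij}\) close to \(M_{ij}\) and \(\sigma_i\) close to one.
Set \(\widetilde M_{ij}=\mu_{ij}/\sigma_i\) for \(j\in N_i\), and leave
the other entries of \(M\) unchanged. Apply the observation with
\(\widetilde R_p=W_p\).

(c) Let another point of the fiber have rows \(R_j'=t_jR_j\), where
\(t_j=1\) for \(j\notin P\). By (a) and \eqref{eq:row},
\(M_{ij}'t_j=M_{ij}\) for \(j\in N_i\). Taking \(i=j\in P\) gives
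\(t_j=1\), and hence \(M'=M\).
\end{proof}

Write \(\Cat(\nu)=\binom{2\nu}{\nu}/(\nu+1)\) for the Catalan numbers
\(1,1,2,5,14,\ldots\), starting at \(\nu=0\). By a \emph{plane} we mean a
two-dimensional linear subspace. Two subspaces \emph{meet} if their
intersection is nonzero.

We use two classical facts. The planes in \(\mathbb C^b\) form a
projective variety, the Grassmannian, which has dimension \(2(b-2)\) and
degree \(\Cat(b-2)\) in Pl\"ucker coordinates
\cite[Ex.~14.7.11]{Fu98}. The intersection of a projective variety with
a linear space has no more isolated points than the degree of the
variety, even if it has other components \cite[Ex.~12.3.1]{Fu98}.

\begin{proposition}\label{prop:few}
Assume \(\kappa<\infty\). Let \(b\) be the number of excited nodes from
which a directed path, possibly of length zero, leads to \(P\).
If \(|P|\le1\), then \(\kappa=1\). If \(|P|=2\), then
\(\kappa\le\Cat(b-2)\).
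\end{proposition}

\begin{proof}
If \(P\) is empty, apply Lemma~\ref{lem:rigid}(c). Otherwise, put
\[
 U_p=\bigcap_{i:\,J_i=\{p\}}S_i\qquad(p\in P),
\]
where an empty intersection means \(\mathbb C^{n_B}\). This space
depends only on \(\Phi\) and contains \(R_p\). If \(P=\{p\}\), part (b)
with \(\mu_{ip}=M_{ip}\) forces \(U_p=\mathbb CR_p\). Part (c) then
gives \(\kappa=1\).

Now let \(P=\{p_1,p_2\}\). Consider the list
\begin{equation}\label{eq:list}
 U_{p_1},\quad U_{p_2},\quad\text{and all }S_i\text{ with }J_i=P.
\end{equation}
The rows \(R_{p_1},R_{p_2}\) are supported on the \(b\) inputs in the
statement. Let \(Z\) be the set of planes in that coordinate space which
meet every member of \eqref{eq:list}. It depends only on \(\Phi\) and
contains \(\ell=\Span\{R_{p_1},R_{p_2}\}\).

A plane with basis \(W_1,W_2\) meets a space with basis
\(e_1,\ldots,e_k\) exactly when
\(W_1\wedge W_2\wedge e_1\wedge\cdots\wedge e_k=0\).
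This condition is linear in the Pl\"ucker vector \(W_1\wedge W_2\).
Thus \(Z\) is the intersection of the Grassmannian with a linear space.
It suffices to show that distinct points of the fiber give distinct
isolated points of \(Z\).

\emph{Distinctness:}
Suppose \(\ell\subseteq U_{p_1}\). Take
\(W_{p_1}=R_{p_1}+tR_{p_2}\) with \(t\ne0\) small, and
\(W_{p_2}=R_{p_2}\). When \(J_i=P\), let \(\mu_{ip}\) be the coordinates
of \(v_i\) in this basis of \(\ell\). Otherwise, let
\(\mu_{ip}=M_{ip}\). These choices contradict part (b).
The same applies to \(p_2\), so \(\ell\cap U_p=\mathbb CR_p\) for both
nodes. By part (c), \(\ell\) determines \(\theta\).

\emph{Isolation:}
Let \(\ell_k\in Z\) converge to \(\ell\). Each member of
\eqref{eq:list} intersects \(\ell\) in a one-dimensional space, spanned
by \(R_p\) or \(v_i\). Unit vectors in its intersection with \(\ell_k\)
can accumulate only in that space. After rescaling them, we obtain
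\[
 \ell_k\cap U_p\ni W_p^k\to R_p,\qquad
 \ell_k\cap S_i\ni v_i^k\to v_i\quad(J_i=P).
\]
For large \(k\), the two vectors \(W_p^k\) form a basis of \(\ell_k\).
The coordinates of \(v_i^k\) in this basis converge to \(M_{ip}\).
Use them as \(\mu_{ip}\) when \(J_i=P\), and use \(M_{ip}\) otherwise.
Part (b) gives \(\ell_k=\ell\) for large \(k\).
\end{proof}

Since \(\Cat(0)=\Cat(1)=1\), Proposition~\ref{prop:few} and its reversal
show that every ambiguous structure satisfies
\begin{equation}\label{eq:necessary}
 |P|\ge2,\quad |Q|\ge2,\quad\text{and}\quad b\ge4\ \text{ if }|P|=2.
\end{equation}

\subsection{Removing nodes with few neighbors}

Call a structure \emph{split} if each node is excited or measured, but
not both. In a split structure of finite degree, Lemma~\ref{lem:basic}
partitions the nodes into four classes. The sources and \(P\) are the
excited nodes, while the sinks and \(Q\) are the measured nodes.

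\begin{lemma}\label{lem:reduce}
If an ambiguous structure has \(m\) edges, there is a split ambiguous
structure with at most \(m\) edges and the following properties.
Every source and every node of \(P\) has at least two children.
Every sink and every node of \(Q\) has at least two parents.
\end{lemma}

\begin{proof}
Two kinds of operation preserve the degree.

\emph{Exchange:}
The pairs \((r,y)\) satisfying \eqref{eq:network} form the graph of
\(\Phi\), a vector space over \(\mathbb C(\theta)\). The smallest field
containing \(\mathbb C\) over which this space has a basis is
\(\mathbb C(\Phi)\). Hence \(\kappa\) is unchanged if we rewrite the
equations as another network, using a constant invertible linear change
of \((r,y)\) and a birational change of \(\theta\). Inputs may become
outputs in this process.

\emph{Deletion:}
Suppose a smaller structure satisfies
\(\mathbb C(\theta)=\mathbb C(\theta')(g)\) and
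\(\mathbb C(\Phi)=\mathbb C(\Phi')(g)\), with \(g\) transcendental over
\(\mathbb C(\theta')\). Then the two degrees agree.

If a node \(z\) is both excited and measured, replace it by an excited
source carrying its outgoing edges and a measured sink carrying its
incoming edges. The new input is \(w_z\), and the new output is
\(w_z-r_z\). This is an exchange and preserves \(m\). Thus split
ambiguous structures with at most \(m\) edges exist. Choose one with the
fewest edges and, subject to that, with the smallest \(|P|+|Q|\).
By reversal, it suffices to exclude a sink with one parent and a node
of \(P\) with one child.

\emph{A sink \(i\) with one parent \(j\):}
Write \(w_i=gw_j\). If \(j\notin P\), row \(i\) of the transfer matrix
is \(gR_j\). The row \(R_j\) is nonzero and is determined by the
transfer matrix of the structure without \(i\). Removing \(i\) is
therefore a deletion, contrary to minimality.

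If \(j\in P\), substitute \(w_j=w_i/g\) in all equations. The equation
of \(j\) becomes
\[
 -r_j=\sum_kG_{jk}w_k-g^{-1}w_i.
\]
Regard \(i\) as an excited source with input \(w_i\), and \(j\) as a
measured sink with output \(-r_j\). The edge \(j\to i\) is reversed, and
each other edge \(j\to k\) becomes \(i\to k\), with coefficient
\(G_{kj}/g\). This exchange preserves the number of edges and lowers
\(|P|+|Q|\), again a contradiction.

\emph{A node \(p\in P\) with one child \(i\):}
Put \(g=G_{ip}\), and let \(r_i=0\) if \(i\) is not excited.
Eliminating \(w_p\) changes only the equation of \(i\), which becomes
\begin{equation}\label{eq:eliminate}
 (1-gG_{pi})w_i=r_i+gr_p+\sum_{j\ne i,p}(G_{ij}+gG_{pj})w_j.
\end{equation}
If \(p\) and \(i\) have a common parent, two coefficients merge, so
\(\Phi\) depends on fewer than all the parameters' degrees of freedom.
The same happens if \(i\) is a parent of \(p\). Indeed, the factor
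\(1-gG_{pi}\) can be removed by dividing the equation when \(i\) is
unexcited, and by rescaling \(w_i\) when \(i\) is unmeasured.
Both cases contradict \(\kappa<\infty\).

Suppose \(i\) is excited. Remove \(p\) and redirect each edge
\(j\to p\) to \(i\), with coefficient \(gG_{pj}\). By
\eqref{eq:eliminate}, the old transfer matrix is the new one with an
extra column, equal to \(g\) times the column of \(i\). That column is
nonzero by Lemma~\ref{lem:basic}. This is a deletion, contrary to
minimality.

Suppose instead that \(i\) is measured. Then \eqref{eq:eliminate} reads
\[
 -r_p=-g^{-1}w_i+\sum_{j\ne i,p}(g^{-1}G_{ij}+G_{pj})w_j,
\]
and at most one of \(G_{ij},G_{pj}\) is present for each \(j\).
Regard \(i\) as an excited source and \(p\) as a measured sink with
output \(-r_p\). This exchange preserves the number of edges and lowers
\(|P|+|Q|\), which is the last contradiction required.
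\end{proof}

\section{The Smallest Ambiguous Networks}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider structures as in Section~\ref{sec:setting}, with an independent
unknown coefficient on every edge.

(i) Suppose a structure has at most five nodes or at most eight edges.
If it is generically locally identifiable in a domain, then it is
generically globally identifiable in that domain.

(ii) For every \(0<\varepsilon\le1\), the structure \eqref{eq:base},
with six nodes and nine edges, is generically locally identifiable in
\(\Omega_\varepsilon\). Almost every \(\theta\in\Omega_\varepsilon\)
has exactly one alternative. This alternative has the same
characteristic polynomial and thus belongs to \(\Omega_\varepsilon\).
On a nonempty open set, both network matrices even satisfy
\(\|G\|<\varepsilon\). These statements also hold with the coefficients
of both networks restricted to be real or to be positive.
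\end{theorem}

\begin{proof}
For (i), we show that an ambiguous structure has \(n\ge6\) and
\(m\ge9\).

\emph{Six nodes are necessary:}
If \(|P|=2\), then \eqref{eq:necessary} gives at least four excited
nodes and at least two unexcited nodes. The case \(|Q|=2\) follows by
reversal. Otherwise, the disjoint sets \(P,Q\) each have at least three
nodes.

\emph{Nine edges are necessary:}
We may assume the properties in Lemma~\ref{lem:reduce}. Let \(n_+\)
and \(n_-\) be the numbers of sources and sinks. Each of these nodes is
incident to at least two edges. Each node of \(P\cup Q\) has both a
parent and a child, and so is incident to at least three. Therefore
\begin{equation}\label{eq:count}
 2m\ge(3|P|+2n_+)+(3|Q|+2n_-).
\end{equation}
The first bracket is at least nine if \(|P|\ge3\). If \(|P|=2\), then
\(2+n_+=n_B\ge4\) by \eqref{eq:necessary}, and the bracket is at least
ten. By reversal, the second bracket is also at least nine.
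Hence \(m\ge9\).

\emph{Both bounds are attained:}
The complement of \(\mathcal D_b\) has measure zero over both
\(\mathbb C\) and \(\mathbb R\). Proposition~\ref{prop:base} therefore
proves the assertions of (ii) that hold almost everywhere.
For the norm bound, take a positive \(\theta\in\mathcal D_b\).
For small \(t>0\), the point \(t\theta\) lies in \(\mathcal D_b\), and
both \(t\theta\) and \(T(t\theta)=tT(\theta)\) give matrices of norm
below \(\varepsilon\). By continuity, this persists in a neighborhood
of \(t\theta\).
\end{proof}

\subsection{An explicit pair with positive coefficients}

Take \(0<t\le1/4\) and \(x_1=x_2=x_3=t\). The choices
\begin{align*}
 a&=t\,(1,2,3),& d&=t\,(1,1,1),\\
 a'&=t\,(\tfrac49,\tfrac97,\tfrac74),&
 d'&=t\,(\tfrac{14}9,\tfrac{12}7,\tfrac94)
\end{align*}
both give, by \eqref{eq:inverse},
\[
 \Phi^{-1}=\frac1t
 \begin{pmatrix}1&3t^2&-4t\\-2t&1&t^2\\2t^2&-3t&1\end{pmatrix}.
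\]
Their common characteristic polynomial is
\((\zeta^3-t^3)(\zeta^3-6t^3)\), and their norms are \(3t\) and
\(13t/4\).

\subsection{Acyclic networks}

For an acyclic graph, \(G\) is nilpotent, so
\(\Omega_\varepsilon=\mathbb C^m\) for every \(\varepsilon\).

\begin{theorem}\label{thm:acyclic}
In the setting of Theorem~\ref{thm:main}, no acyclic structure with at
most seven nodes is ambiguous. There is an acyclic structure with eight
nodes and thirteen edges in which almost every real or complex parameter
vector has exactly one alternative, which is real in the real case.
\end{theorem}

\begin{proof}
\emph{Eight nodes suffice:}
Use four pairs of nodes, with signal vectors
\(w^1,\ldots,w^4\in\mathbb C^2\). Excite the first two pairs and measure
the last two. The equations are
\begin{align*}
 w^1&=r^1,& w^3&=Kw^1+Xw^2,\\
 w^2&=Aw^1+r^2,& w^4&=Lw^2+Dw^3.
\end{align*}
Here \(K=(k_{ij})\) and \(L=(l_{ij})\) are full \(2\times2\) matrices,
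\(A=\diag(a_1,a_2)\), \(D=\diag(d_1,d_2)\), and \(X=\diag(0,x)\).
There are thirteen edges, and
\[
 \Phi=\begin{pmatrix}K+XA&X\\LA+DK+DXA&L+DX\end{pmatrix}.
\]
Assume that all thirteen coefficients are nonzero. Suppose a point of
the fiber changes \(a_j\) by \(\xi_j\) and \(d_i\) by \(\eta_i\).
The three blocks other than the lower left one are preserved exactly
when \(k_{22}\) changes by \(-x\xi_2\), \(l_{22}\) changes by
\(-x\eta_2\), and the remaining coefficients stay fixed.
The lower left block is then preserved exactly when
\begin{align*}
 l_{ij}\xi_j+k_{ij}\eta_i&=0\qquad((i,j)\ne(2,2)),\\
 l_{22}\xi_2+k_{22}\eta_2&=x\xi_2\eta_2.
\end{align*}
The three linear equations express \(\eta_1,\xi_1,\eta_2\) as multiples
of \(\xi_2\). In particular, \(\eta_2=-\gamma\xi_2\), where
\(\gamma=k_{11}l_{12}l_{21}/(l_{11}k_{12}k_{21})\).
The last equation becomes
\[
 \xi_2\,(l_{22}-\gamma k_{22}+x\gamma\xi_2)=0.
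\]
It has exactly two roots if \(l_{22}\ne\gamma k_{22}\), and both are
real for real parameters.

\emph{Reduction to one arrangement of seven nodes:}
Suppose an acyclic structure with \(n\le7\) is ambiguous. It has a
source and a sink, neither of which lies in \(P\cup Q\). Thus
\(|P|+|Q|\le5\). By \eqref{eq:necessary} and reversal, we may assume
\(|P|=2\), and then \(b\ge4\). None of the \(b\) nodes in
Proposition~\ref{prop:few} is a sink or belongs to \(Q\). Hence \(n=7\),
\(b=4\), \(|Q|=2\), and there is exactly one sink. Every node other than
the sink and the two nodes of \(Q\) is excited and has a path to \(P\).

Since \(|Q|=2\), the reversed conclusions hold too. The nodes are
therefore one source \(s\), one sink \(s'\), the pairs
\(P=\{p_1,p_2\}\) and \(Q=\{q_1,q_2\}\), and a node \(z\) that is
reachable from \(Q\) and has a path to \(P\). Choose the labels so that
paths lead from \(q_1\) to \(z\) and from \(z\) to \(p_2\).
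Remove any excitation of \(s'\), so that \(n_B=4\).

\emph{Four planes are needed:}
Two points of a generic fiber give distinct isolated points
\(\ell,\ell'\) of the set \(Z\) in the proof of
Proposition~\ref{prop:few}. If these planes met, the line joining their
Pl\"ucker points would lie in the Grassmannian, and hence in \(Z\).
Isolation thus gives \(\mathbb C^4=\ell\oplus\ell'\).

Each member of \eqref{eq:list} meets both planes and so has dimension at
least two. A member of dimension two imposes one linear equation on the
Grassmannian, and a larger member imposes none. The Grassmannian has
dimension four and \(Z\) has an isolated point. The list must therefore
contain at least four distinct planes.

Its members are intersections of the spaces \(S_i\) over disjoint groups
of nodes. The source belongs to no group, since \(J_s=\emptyset\).
Suppose \(J_i\ne\emptyset\) for some \(i\in\{q_1,z\}\). By acyclicity,
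\(J_i=\{p_1\}\), and neither \(z\) nor \(p_2\) has a path to \(p_1\).
It follows that \(J_{p_1}=\{p_1\}\) and
\[
 U_{p_1}\subseteq S_{p_1}\subseteq\Span\{B_s,B_{p_1}\}.
\]
Since \(\dim U_{p_1}\ge2\), we get \(U_{p_1}=S_{p_1}\). In all cases,
then, \(s,q_1,z\) can be omitted from the groups without changing the
list. Only four nodes remain. Consequently the spaces
\[
 S_i,\qquad i\in\{p_1,p_2,q_2,s'\},
\]
are four distinct planes. Each meets both \(\ell\) and \(\ell'\), and
each has \(J_i\ne\emptyset\).

\emph{These planes cannot be distinct:}
By Lemma~\ref{lem:rigid}(a), each of the four nodes has exactly one
parent \(j(i)\) outside \(P\). This parent lies in
\(\{s,z,q_1,q_2\}\). The intersection \(S_i\cap\ell\) is
\(\mathbb Cv_i\), and \(R_{j(i)}\in S_i\) is independent of \(v_i\).
Thus \(R_{j(i)}\notin\ell\), and likewise \(R_{j(i)}\notin\ell'\).

A vector outside \(\ell\cup\ell'\) lies in only one plane meeting both,
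namely the span of its two components in \(\ell\oplus\ell'\). The four
parents \(j(i)\) are therefore distinct. In particular, \(j(i)=q_2\) for
some \(i\), and \(i\ne q_2\) because there are no self-loops.
But \(q_2\) is not excited, so \(R_{q_2}=-f_{q_2}\in S_{q_2}\).
This forces \(S_i=S_{q_2}\), a contradiction.
\end{proof}

\subsection{The largest number of solutions with two unmeasured nodes}

\begin{theorem}\label{thm:catalan}
Let \(b\ge3\). Among structures of finite degree with \(b\) excited
nodes and exactly two unmeasured nodes, the largest degree is
\(\Cat(b-2)\). An acyclic structure attains this value. On a nonempty
open set of its real parameters, all points of the fiber are real.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:few}, since
\(|P|\le2\) and the Catalan numbers are nondecreasing.

For equality, put \(\nu=b-2\). Take \(\nu\) excited and measured
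sources. Add two excited, unmeasured nodes \(p_1,p_2\), each having all
the sources as parents. Their rows of \(R\) form a matrix
\(\begin{pmatrix}Y&I_2\end{pmatrix}\), where \(Y\) holds the \(2\nu\)
edge coefficients. Let \(\ell\) be its row space.

Add \(2\nu\) groups of \(\nu\) measured, unexcited nodes. In each group,
the first \(\nu-1\) nodes have all \(b\) excited nodes as parents.
The last node has \(p_1,p_2\) and those \(\nu-1\) nodes as parents.
Each group has \((\nu-1)b+\nu+1\) incoming edges. The total number of
edges is therefore \(2\nu^2b\), which is also the number of entries of
\(\Phi\) in the rows of the groups. The rows of the sources are constant.

Prescribe these entries generically. Let \(V_k\) be the span of the
rows of group \(k\), and \(V_k'\) the span of its first \(\nu-1\) rows.
Their dimensions are \(\nu\) and \(\nu-1\). The equation of the last
node forces \(\ell\) to meet \(V_k\).

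Meeting \(V_k\) is one linear equation in Pl\"ucker coordinates.
By Kleiman's theorem, general translates of subvarieties of the
Grassmannian intersect in the expected dimension, and transversally
when that dimension is zero \cite{Kl74}. Hence exactly \(\Cat(\nu)\)
planes meet all \(2\nu\) spaces \(V_k\). Each has a basis of the form
\(\begin{pmatrix}Y&I_2\end{pmatrix}\). None meets a space \(V_k'\),
since that condition has codimension two.

Each of these planes gives exactly one parameter vector. It fixes
\(Y\), and the rows of \(R\) at the excited nodes then form a basis of
\(\mathbb C^b\). Expanding the first \(\nu-1\) rows of group \(k\) in
this basis determines their incoming coefficients. The last row has a
unique expansion in \(\ell\oplus V_k'\), which determines the remaining
coefficients. Thus \(\kappa=\Cat(\nu)\).

Sottile \cite{So97} proved that there are real spaces \(V_k\) for which
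the intersection is transverse and all \(\Cat(\nu)\) planes are real.
This persists under small real perturbations of the data. Real planes
and real data give real coefficients, so the preimage of a small open
set of generic real data has the stated property.
\end{proof}

\section{Transfer Functions and Conclusions}\label{sec:conclusion}

\subsection{An open set of stable, strictly proper networks}

Let \(\mathcal H\) be the space of real rational functions of
\(\lambda\) that vanish at infinity and have all their poles in
\(|\lambda|<1\). Give it the \(H_\infty\) norm, the supremum of the
magnitude on \(|\lambda|\ge1\). In \cite{Hb}, stable, strictly proper
ambiguous networks are shown to be Zariski dense. The homogeneity of
\(T\) gives a set that is open in norm, so the ambiguity survives every
sufficiently small perturbation in \(\mathcal H\).

\begin{proposition}\label{prop:dynamic}
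For the structure \eqref{eq:base} and every \(0<\varepsilon\le1\),
there is a nonempty open subset of \(\mathcal H^9\) with the following
properties. Each of its members has exactly one alternative among
well-posed networks of rational functions, and that alternative lies in
\(\mathcal H^9\). Both networks satisfy \(\|G(\lambda)\|<\varepsilon\)
on \(|\lambda|\ge1\), and both have stable \((I-G)^{-1}\).
\end{proposition}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, there are a real point
\(\theta^\circ\) and a closed polydisc in \(\mathcal D_b\), centered at
\(\theta^\circ\) and of radius \(\beta>0\), on which
\(\|G(\theta)\|<\varepsilon\) and \(\|G(T(\theta))\|<\varepsilon\).
Let each coordinate of \(\theta(\lambda)\in\mathcal H^9\) be at distance
less than \(\beta\) from the corresponding coordinate of
\(\lambda^{-1}\theta^\circ\).

The function \(\lambda\theta(\lambda)-\theta^\circ\) is analytic on
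\(|\lambda|\ge1\), including infinity. By the maximum principle,
\(\lambda\theta(\lambda)\) stays in the polydisc there. Hence
\[
 T(\theta(\lambda))=\lambda^{-1}T(\lambda\theta(\lambda))
\]
belongs to \(\mathcal H^9\), and both networks obey the norm bound.
Since \(\varepsilon\le1\), neither matrix \((I-G)^{-1}\) has a pole on
\(|\lambda|\ge1\) or at infinity.

For finite \(|\lambda|\ge1\), we have \(\theta(\lambda)\in\mathcal D_b\).
Indeed, the norm bound gives \(|\alpha|,|\delta|<1\), and the other
conditions defining \(\mathcal D_b\) are invariant under scaling.
By Proposition~\ref{prop:base}, the two networks are distinct and have
the same transfer matrix. Any further rational solution agrees with one
of them at infinitely many values of \(\lambda\), and hence identically.
\end{proof}

The map \(T\) need not preserve the orders of the transfer functions.
Proposition~\ref{prop:dynamic} makes no claim about families of
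prescribed order.

\subsection{Conclusions}

When every edge is unknown, the local rank test certifies generic
global identifiability for all structures with at most five nodes, at
most eight edges, or at most one unmeasured or one unexcited node.
It also does so for acyclic structures with at most seven nodes.
Each of these limits is sharp. At six nodes and nine edges, uniqueness
can fail almost everywhere, even if the entire spectrum of the network
matrix is known. We have not determined the fewest edges in an acyclic
counterexample; Theorems~\ref{thm:main} and \ref{thm:acyclic} place that
number between nine and thirteen.

\end{document}
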